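# Output-Sensitive Query Rewriting for Ontological Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query posed against a database and an ontology can often be compiled into a union of conjunctive queries (UCQ) over the database alone. Existing algorithms may explore exponentially many queries even when the minimal UCQ rewriting is small. We ask whether the cost of rewriting can be bounded by the size of its result. In our setting, ontologies are sets of tuple-generating dependencies (TGDs), queries and TGDs are constant-free, and databases may use every predicate. The algorithm has an oracle that answers the input query under the input ontology.

For arbitrary TGDs, we give an algorithm that finds the minimal rewriting whenever a finite one exists, and explores at most as many queries as that rewriting has variables. For *narrow TGDs of bounded width*, a syntactic class that contains the positive axioms of DL-Lite$_\mathcal{R}$ and all full and unary inclusion dependencies, it runs in time polynomial in the input and the output. For this class, tractable query answering therefore implies output-polynomial rewriting. Unless P = NP, no such algorithm exists for acyclic queries under one fixed inclusion dependency, which is both linear and sticky. Together, these results classify inclusion dependencies by their numbers of frontier and existential variables.

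## 1. Introduction

### 1.1 Ontological Databases and Query Rewriting

An ontological database consists of a database $D$ and a set $\Sigma$ of rules that describe implicit facts. A conjunctive query (CQ) $q$ returns the tuples that are answers in every model of $D$ and $\Sigma$. For DL-Lite [Calvanese et al. 2007], linear TGDs [Calì et al. 2012a] and sticky TGDs [Calì et al. 2012b], one can compile $q$ and $\Sigma$ into a UCQ that returns these tuples when evaluated over $D$. Among all such UCQs there is a unique smallest one, the *minimal rewriting* $M(q,\Sigma)$.

### 1.2 Aims and Objectives

The minimal rewriting can be exponentially large, so every algorithm is sometimes slow. One may still demand that an algorithm be fast whenever the rewriting is small, which is when the rewriting is of most use.

Gottlob, Orsi and Pieris [2014] raise this issue in the evaluation of their algorithm XRewrite. They count explored queries separately from output queries, and set as an ideal that no effort be spent on queries which the result does not need. Their tables show how large the gap can be: one test explores more than 13,000 queries to return 16. Our aim is to determine when this ideal can be met up to a polynomial.

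### 1.3 The Existing Approach

XRewrite and the algorithm of König et al. [2015] apply the rules backwards, breadth-first. Queries subsumed by other queries may be pruned along the way. However, the subsuming queries can arrive very late.

**Example 1.1.** Let $q$ ask for all $X$ with $g(X)$. Let $\Sigma$ consist of

$$a_1(X),\dots,a_n(X)\to g(X),\qquad b_i(X)\to a_i(X),\qquad d_0(X)\to g(X),\qquad d_i(X)\to d_{i-1}(X)$$

for $1\le i\le n$, together with $r(X)\to d_n(X)$ for every predicate $r$. Every atom implies $g$, so the minimal rewriting consists of $3n+2$ atomic queries. Breadth-first rewriting finds the atomic queries $a_i(X)$ and $b_i(X)$ only in round $n+2$. By then it has generated all $2^n$ queries that choose $a_i$ or $b_i$ for each $i$, and none of them could be pruned. ∎

### 1.4 Summary of Contributions

Throughout, queries and TGDs are constant-free, and databases range over the whole schema. Our algorithms use an oracle that answers the given $q$ under the given $\Sigma$. Some such help is needed, since for $\Sigma=\varnothing$ rewriting is already CQ minimization, which is NP-hard [Chandra and Merlin 1977].

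1. **Arbitrary TGDs.** If a finite rewriting exists, the algorithm ProductRewrite returns $M(q,\Sigma)$ after exploring at most as many queries as $M(q,\Sigma)$ has variables (Theorem 4.8). Exploring a single query may still take exponential time.

2. **Narrow TGDs of bounded width.** For this class, defined in Section 3.3, the whole computation is polynomial in the sizes of $q$, $\Sigma$ and $M(q,\Sigma)$ (Theorem 5.6). This is our main result. It places no restriction on $q$ and needs no oracle for query containment or minimization. Hence every tractability result for query answering under such TGDs yields an output-polynomial rewriting algorithm.

3. **A matching limit.** Under the single TGD $s(X,Y)\to\exists Z\,t(X,Y,Z)$, acyclic queries can be answered in polynomial time. Yet it is coNP-hard to decide whether their minimal rewriting has exactly two members (Theorem 6.4). Unless P = NP, this rules out output-polynomial rewriting for linear TGDs and for sticky TGDs. It also shows that, among inclusion dependencies, narrow heads mark the exact boundary (Corollary 6.5).

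**Roadmap.** Sections 2 and 3 cover earlier work and definitions. Section 4 presents the algorithm, and Section 5 makes it output-polynomial for narrow TGDs. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Related Work on Query Rewriting

UCQ rewriting for DL-Lite was introduced by Calvanese et al. [2007] and refined by, among others, Pérez-Urbina et al. [2010] and Chortaras et al. [2011]. Gottlob et al. [2014] and König et al. [2015] treat TGDs. We take the uniqueness of the minimal rewriting from the latter paper. Our Section 4.2 restates its piece-unifiers, and their compatibility with pruning, in the form we need. That paper also shows that rewriting one piece at a time is incomplete under pruning, and repairs this by aggregating pieces, which may produce exponentially many successors.

The worst-case size of rewritings has been studied in depth [Kikot et al. 2012; Gottlob and Schwentick 2012; Bienvenu et al. 2018]. We know of no earlier algorithm, even for DL-Lite$_\mathcal{R}$, whose cost is polynomially bounded in terms of the minimal rewriting.

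The closest output-sensitive results are propositional. Lucchesi and Osborn [1978] enumerate the keys of a relation, and Eiter and Makino [2007] the minimal explanations of an atom under a Horn theory, in output-polynomial time. Lucchesi and Osborn follow each backward step by a minimization, as we do. With variables, two further difficulties appear. Many queries without removable atoms can be subsumed by a single output query, and many atoms of a query can be mapped to a single derived fact.

For the first difficulty we use a technique from exact learning [Angluin 1988]. Keeping a list of critical hypotheses and refining them by direct products is the method of ten Cate, Dalmau and Kolaitis [2013] for learning GAV schema mappings, and Lemma 4.7 follows their counting argument. Funk et al. [2021] use products to learn queries under ontologies. These learners have a teacher who supplies a counterexample whenever the hypothesis is incomplete. In rewriting, finding that counterexample is itself the problem, and Sections 5 and 6 are devoted to it.

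## 3. Definitions and Background

### 3.1 Technical Definitions

**Queries.** Predicates have positive arity. A *query* (CQ) $p$ consists of a finite set $\mathit{body}(p)$ of atoms over variables, and a tuple of *distinguished* variables, possibly with repetitions. The set $\mathit{var}(p)$ contains the variables of both. A query is *safe* if all its distinguished variables occur in its body. The input query is safe and has a nonempty body, but auxiliary queries need not.

A *subquery* keeps the distinguished tuple and some of the atoms. A *UCQ* $Q$ is a finite set of queries. We write $|Q|$ for its cardinality, $\|\cdot\|$ for the number of symbol occurrences, and $v(Q)=\sum_{p\in Q}|\mathit{var}(p)|$.

**Homomorphisms.** A *homomorphism* $p\to d$ maps variables to variables, atoms to atoms, and the distinguished tuple of $p$ to that of $d$. A UCQ *subsumes* $d$ if one of its members maps to $d$.

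A *core* is a query that maps to no proper subquery of itself. Every safe query $p$ maps to a subquery $\mathit{core}(p)$ that is a core. Safe queries that map to each other have isomorphic cores, and every endomorphism of a safe core is an automorphism.

The *product* $p\times d$ contains $r((V_1,W_1),\dots,(V_k,W_k))$ whenever $p$ contains $r(V_1,\dots,V_k)$ and $d$ contains $r(W_1,\dots,W_k)$. Its distinguished tuple is paired in the same way. Both projections are homomorphisms, and a query maps to $p\times d$ iff it maps to both $p$ and $d$.

**TGDs and the chase.** A *TGD* $\sigma$ is a sentence $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$ whose *body* $\varphi$ and *head* $\psi$ are nonempty sets of atoms. The variables $\mathbf X$, common to both, are its *frontier* variables.

We apply the chase directly to queries. Let $h$ map $\varphi$ into the body of a query $I$, and extend $h$ by sending $\mathbf Z$ to distinct *fresh* variables outside $\mathit{var}(I)$. Adding $h(\psi)$ to $I$ gives a query $J$. This is a *chase step*, written $I\langle\sigma,h\rangle J$.

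### 3.2 Query Answering via Rewriting

Fix the input query $q$ and a finite set $\Sigma$ of TGDs. Let $\mathit{ans}(q,D,\Sigma)$ be the set of tuples that are answers to $q$ in every model of $D$ and $\Sigma$. A query $p$ is *sound* if its distinguished tuple belongs to $\mathit{ans}(q,\mathit{body}(p),\Sigma)$, where its variables are read as constants.

By the universality of the chase [Deutsch et al. 2008], $p$ is sound iff finitely many chase steps lead from $p$ to a query to which $q$ maps. We use the following standard consequences freely:

- Sound queries are safe and have nonempty bodies.
- If $p$ is sound and $p\to d$, then $d$ is sound.
- If $I\langle\sigma,h\rangle J$ with $\sigma\in\Sigma$, and $J$ is sound, then $I$ is sound.

A UCQ $Q$ is a *rewriting* if $Q(D)=\mathit{ans}(q,D,\Sigma)$ for every database $D$. Equivalently, the members of $Q$ are sound and $Q$ subsumes every sound query.

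If a rewriting exists, then up to renaming exactly one rewriting consists of cores none of which maps to another. It has the least cardinality and the least size among all rewritings [König et al. 2015, Section 3]. This is $M=M(q,\Sigma)$.

The *oracle* decides in one step whether a query is sound. An algorithm is *output-polynomial* if it returns $M$ in time polynomial in $N=\|q\|+\|\Sigma\|+\|M\|$ whenever $M$ exists.

### 3.3 Concrete Classes of TGDs

A TGD is *linear* if it has one body atom. An *inclusion dependency* is a linear TGD with one head atom in which neither atom repeats a variable. We need only two facts about *sticky* sets. Sets of inclusion dependencies are sticky, and in a sticky set a variable repeated in a body occurs in every atom of the corresponding head.

**Definition 3.1 (Narrow TGDs).** A TGD is *narrow* if its head has one of the following forms:

- **(N1)** one atom with pairwise distinct variables, none of them existential;
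- **(N2)** one atom with pairwise distinct variables, at least one of them existential and at most one in the frontier;
- **(N3)** $r(X,Z),s(Z)$ or $r(Z,X),s(Z)$, where $X$ is in the frontier and $Z$ is existential.

A TGD has *width at most $c$* if it has at most $c$ body atoms, or if it has at most $c$ frontier variables and its body has treewidth at most $c$. ∎

The positive axioms of DL-Lite$_\mathcal{R}$, including qualified existential restrictions on the right, are narrow of width 1. So are the inclusion dependencies, of any arity, that have no existential variable or at most one frontier variable. The $\top$-free normal-form axioms of $\mathcal{ELHI}$ are narrow of width at most 2. Datalog rules with at most $c$ variables and no repeated head variable are narrow of width at most $c$.

In a sticky set over predicates of arity at most $a$, every narrow TGD has width at most $2a$, because at most $a$ variables are repeated in its body.

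## 4. Output-Sensitive UCQ Rewriting

### 4.1 An Informal Description

We want to charge every explored query to a member of $M$, although $M$ is unknown. A first measure is to delete atoms as long as the query stays sound. This handles Example 1.1, but it is not enough in general.

**Example 4.1.** Suppose that $M$ consists of the Boolean query $a(X),b(Y),c(Z)$. The queries

$$a(X),b(X),c(Z)\qquad\text{and}\qquad a(X),b(Y),c(Y)$$

are sound and have no removable atom. Neither maps to the other. Their product, however, is the member of $M$. ∎

In general, two queries have a sound product exactly when one member of $M$ maps to both. The algorithm merges such queries, and so keeps at most one approximation of each member of $M$.

### 4.2 Successor Operators

**Definition 4.2 (Unfolding).** Let $\sigma$ be a TGD that shares no variable with $p$. Let $S\subseteq\mathit{body}(p)$ and $\theta:S\to\mathit{head}(\sigma)$, and let $\gamma$ be a most general unifier (MGU) of all the pairs $(\underline a,\theta(\underline a))$. Obtain $d$ from $p$ by replacing $S$ with $\mathit{body}(\sigma)$ and applying $\gamma$. We call $d$ an *unfolding of $p$ at $S$* with $\sigma$ if $\gamma$ sends the existential variables of $\sigma$ to distinct variables outside $\mathit{var}(d)$. ∎

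**Lemma 4.3.** *Let $\sigma\in\Sigma$.*

1. *Every unfolding of a sound query with $\sigma$ is sound.*
2. *Let $I\langle\sigma,h\rangle J$ and $g:p\to J$, and let $S$ be the set of atoms that $g$ maps outside $I$. Then some unfolding of $p$ at $S$ with $\sigma$ maps to $I$.*

*Proof.* (1) Adding $\gamma(\mathit{head}(\sigma))$ to $d$ is a chase step, and $\gamma$ maps $p$ to its result.

(2) Choose $\theta$ so that $h(\theta(\underline a))=g(\underline a)$ for all $\underline a\in S$. Then $g\cup h$ is a unifier, so $g\cup h=\delta\circ\gamma$ for an MGU $\gamma$ and some $\delta$. This $\delta$ is a homomorphism $d\to I$. For existential $Z$, the variables $\delta(\gamma(Z))=h(Z)$ are distinct and lie outside $\mathit{var}(I)$. Hence the variables $\gamma(Z)$ are distinct and lie outside $\mathit{var}(d)$. ∎

A *$\sigma$-leak* of a UCQ $Q$ is a chase step $I\langle\sigma,h\rangle J$ such that $Q$ subsumes $J$ but not $I$.

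A *successor operator* assigns to each sound $p$ and each $\sigma\in\Sigma$ a finite set $\mathit{succ}(p,\sigma)$ of sound queries. It is *adequate* if the following holds for every $\sigma\in\Sigma$ and every UCQ $Q$ of sound queries: if $Q$ subsumes all members of $\mathit{succ}(p,\sigma)$ for all $p\in Q$, then $Q$ has no $\sigma$-leak. By Lemma 4.3, the *basic operator*, which returns all unfoldings up to renaming, is adequate.

**Lemma 4.4.** *A UCQ $Q$ of sound queries that subsumes $q$, and has no $\sigma$-leak for any $\sigma\in\Sigma$, is a rewriting.*

*Proof.* Let $p$ be sound, and take a chase sequence $p=p_0,\dots,p_k$ with $q\to p_k$. Then $Q$ subsumes $p_k$. No step is a leak, so $Q$ also subsumes $p_{k-1},\dots,p_0$. ∎

### 4.3 The Algorithm ProductRewrite

A sound query is *critical* if none of its proper subqueries is sound. For sound $p$, the procedure shrink$(p)$ visits each atom once and deletes it if the query stays sound. The result is critical.

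The algorithm takes an adequate operator as a parameter. Below, $\pi$ is a partial map from $\mathit{var}(p)$ to $\mathit{var}(d)$. We write $p\times_\pi d$ for the subquery of $p\times d$ that omits every atom containing a variable $(V,W)$ with $V\in\mathrm{dom}(\pi)$ and $W\ne\pi(V)$.

```
ALGORITHM 1: ProductRewrite(q, Σ)
  Q := ∅;  cover(q)
  while Q has an unexplored member p do
      mark p as explored
      L := the union of succ(p, σ) over all σ ∈ Σ
      foreach d ∈ L do cover(d)
  return Q

procedure cover(d)                       /* d is sound */
  foreach p ∈ Q do
      if match(p, d, ∅) ≠ NO then return
  add shrink(d) to Q, as unexplored

procedure match(p, d, π)                 /* p ∈ Q */
  if p ×_π d is not sound then return NO
  p' := shrink(p ×_π d)
  if |var(p')| ≤ |var(p)| then return YES
  replace p in Q by p', as unexplored
  return REFINED
```

In Section 5, the computation of $L$ will itself call match on $p$. If such a call returns REFINED, then the computation is abandoned and $L$ is taken to be empty.

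**Lemma 4.5.** *A homomorphism from a sound query to a critical query is surjective on atoms and on variables.*

*Proof.* Its image is a sound subquery, and so contains all atoms. Every variable of a sound query occurs in an atom. ∎

**Lemma 4.6.** *If* match$(p,d,\pi)$ *returns* NO, *then no homomorphism $p\to d$ extends $\pi$. If it returns* YES, *then one does. If it returns* REFINED, *then $p'\to p$ and $p'\to d$.*

*Proof.* If $g:p\to d$ extends $\pi$, then $V\mapsto(V,g(V))$ maps $p$ to $p\times_\pi d$, which is therefore sound. This proves the first claim.

The projections map $p'$ to $p$ and to $d$, which proves the third claim.

Members of $Q$ are critical, so the first projection is surjective by Lemma 4.5. If $|\mathit{var}(p')|\le|\mathit{var}(p)|$, it is therefore an isomorphism. Its inverse, followed by the second projection, maps $p$ to $d$. This map extends $\pi$, because every variable of $p'$ occurs in an atom of $p\times_\pi d$. ∎

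Thus match either solves a homomorphism problem or improves $Q$, and it does so in polynomial time.

### 4.4 Termination and Correctness of ProductRewrite

**Lemma 4.7.** *Suppose that $M$ exists. Then $|Q|\le|M|$ at all times, and at most $v(M)$ queries ever enter $Q$. Each of them is a surjective homomorphic image of a member of $M$.*

*Proof.* We first show that the product of two distinct members of $Q$ is never sound. When shrink$(d)$ is added, $p\times d$ is unsound for every $p\in Q$, and hence so is $p\times\text{shrink}(d)$. When $p'$ replaces $p$, we have $p'\times p''\to p\times p''$ for every other member $p''$, so $p'\times p''$ is unsound.

Say that an addition opens a *slot*, and that a replacement changes the content of a slot. Consider any moment of the run. For each slot, choose some $m\in M$ that maps to its current content. Distinct slots receive distinct members, since otherwise the product of their contents would be sound. Hence $|Q|\le|M|$.

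By Lemma 4.6, $m$ also maps to all earlier contents of its slot. By Lemma 4.5 these maps are surjective, so each content has between 1 and $|\mathit{var}(m)|$ variables. Every replacement increases the number of variables. The slot has therefore had at most $|\mathit{var}(m)|$ contents. ∎

**Theorem 4.8.** *Let $q$ and $\Sigma$ be constant-free, and suppose that $M=M(q,\Sigma)$ exists.*

1. *With the oracle and any adequate operator, ProductRewrite returns $M$ and explores at most $v(M)$ queries.*
2. *With the oracle and the basic operator, it runs in time $(\eta+1)^k\cdot N^{O(1)}$. Here $\eta$ is the largest number of atoms in a head, and $k$ is the largest number of atoms in one member of $M$ whose predicates occur in the head of one TGD. If $\Sigma$ is linear, then $k\le|\mathit{body}(q)|$.*

*Proof.* (1) A query that enters $Q$ is explored at most once. By Lemma 4.7, the algorithm halts within $v(M)$ rounds.

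After cover$(d)$, the set $Q$ subsumes $d$, and replacements preserve this. Every member of the final $Q$ was explored and never replaced, so all its successors were covered. By adequacy and Lemma 4.4, $Q$ is a rewriting.

Its members are critical, and hence cores. If one member mapped to another, it would also map to their product, which is unsound. So $Q=M$.

(2) By Lemma 4.7, an explored query has size at most $\|M\|$, and at most $k$ of its atoms can be unified with atoms of a given head. This leaves at most $(\eta+1)^k$ choices of $S$ and $\theta$ per TGD. Each call of cover takes time $N^{O(1)}$.

Under linear TGDs, every atom in a chase sequence descends from a single atom of the initial query. A critical query thus has at most $|\mathit{body}(q)|$ atoms, and the members of $M$ are critical by part (1). ∎

The argument that the final $Q$ is the minimal rewriting did not assume that $M$ exists. So the output is correct whenever the algorithm halts.

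## 5. Optimize the Rewriting for Narrow TGDs

We now remove the exponential factor. Fix a constant $c$, and assume that all TGDs of $\Sigma$ are narrow of width at most $c$.

### 5.1 A Motivating Example

One cannot simply unfold one atom at a time. The next example is of the kind given by König et al. [2015].

**Example 5.1.** Let $\sigma$ be $b(X)\to a(X)$. Let $p$ be the Boolean query with atoms $b(X_0),a(X_1),a(X_2),b(X_3)$, and $e(X_i,X_j)$ whenever $|i-j|\le1$.

If only $a(X_1)$ is unfolded, then $p$ maps to the result by $X_0\mapsto X_1$ and $X_1\mapsto X_2$. The case of $a(X_2)$ is symmetric. Yet $\{p\}$ has a leak, since it subsumes $b(X),e(X,X)$ only after a chase step.

Now add $b(X_1)$ to $p$ *without removing* $a(X_1)$. The core of the result is $a(X_1),b(X_1),e(X_1,X_1)$. Unfolding one atom of this core gives the missing query. ∎

We show that this order of operations always suffices: attach a bounded number of copies of the TGD, take the core, and only then unfold.

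### 5.2 Blocks

In case (N3) we treat the head $r(X,Z),s(Z)$. The other orientation is symmetric.

**Definition 5.2 (Blocks).** The *blocks* of a query $p$ with respect to $\sigma$ are the following sets of atoms.

- **(N1)** Each atom with the head predicate forms a block.
- **(N2)** Call two atoms with the head predicate adjacent if they agree at some position. The blocks are the connected components.
- **(N3)** The *star* of a variable $V$ consists of the atoms of $p$ of the form $r(U,V)$ or $s(V)$. Let $G_0$ be the graph on the variables with nonempty star in which $V$ and $V'$ are adjacent if $p$ contains $r(U,V)$ and $r(U,V')$ for some $U$. Let $G_1$ be its subgraph induced by the variables $V$ with $s(V)$ in $p$. A block is the union of the stars over one component of $G_0$ or of $G_1$. ∎

There are at most $2|\mathit{body}(p)|$ blocks.

**Lemma 5.3.** *Let $I\langle\sigma,h\rangle J$ with $J\not\to I$, and let $p$ be a safe query with $p\to J$. There is a homomorphism $g:p\to J$ such that the atoms mapped outside $I$ form a disjoint union of blocks. In cases (N2) and (N3), no two of these blocks share a variable.*

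*Proof.* Case (N1) is immediate.

*Case (N2).* Take any $g$, and let $\underline a$ be the new atom of $J$. No atom of $I$ with the same predicate agrees with $\underline a$ at an existential position, since the variables there are fresh. None agrees with it at the frontier position, since otherwise $J\to I$. So the preimage of $\underline a$ is a union of components. The variables of $\underline a$ are distinct. Two atoms of the preimage that share a variable therefore have it at the same position, and lie in the same block.

*Case (N3).* Let $r(C,F),s(F)$ be the new atoms. For any $g$, put $W=g^{-1}(F)$. The variables of $W$ are not distinguished, and they occur only in their own stars. These stars consist of exactly the atoms mapped outside $I$.

Suppose first that $I$ has no atom $r(C,\cdot)$. If $V\in W$, and $p$ contains $r(U,V)$ and $r(U,V')$, then $g(U)=C$, and so $g(V')=F$. Hence $W$ is a union of components of $G_0$.

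Suppose next that $I$ contains some atom $r(C,E)$. Redirect to $E$ every $V\in W$ for which $s(V)$ is not in $p$. The result is still a homomorphism, and its set $W$ lies in $G_1$. Since $J\not\to I$, the only variable $E'$ with $r(C,E')$ and $s(E')$ in $J$ is $F$. As before, $W$ is a union of components of $G_1$.

In both situations, two distinct stars over $W$ can share only a first argument of $r$. They then belong to the same component. ∎

### 5.3 The Narrow Successor Operator

Let $\mathcal T$ be a set of blocks of $p$. For every $S\in\mathcal T$, add to $p$ the body and the head of a copy $\sigma_S$ of $\sigma$ with new variables. Then apply the MGU that identifies, for each $S$, every atom of $S$ with the head atom of $\sigma_S$ having the same predicate. Call the result $p\langle\mathcal T\rangle$. For $\mathcal T_0\subseteq\mathcal T$ we have

$$p\to p\langle\mathcal T_0\rangle\to p\langle\mathcal T\rangle.$$

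The *narrow operator* returns, for every set $\mathcal T$ of at most $2^c$ blocks, all unfoldings of $\mathit{core}(p\langle\mathcal T\rangle)$ with $\sigma$ at sets of at most two atoms. These are polynomially many queries, and they are sound if $p$ is.

**Lemma 5.4.** *The narrow operator is adequate.*

*Proof.* Let $Q$ be a UCQ of sound queries that subsumes all successors of its members under $\sigma$. Suppose that $Q$ has a $\sigma$-leak. Let $\mathcal J$ be the set of those queries $p\langle\mathcal T\rangle$, with $p\in Q$ and $\mathcal T$ of *any* size, to which the result of some $\sigma$-leak maps. This set is finite up to renaming.

*Step 1: every $\sigma$-leak $I\langle\sigma,h\rangle J$ yields a member of $\mathcal J$ that maps to $J$.*

Some $p\in Q$ maps to $J$, and $J\not\to I$. Take $g$ and the set $\mathcal T$ of blocks from Lemma 5.3. Since $p\not\to I$, the set $\mathcal T$ is nonempty. Put $P=p\langle\mathcal T\rangle$. The map that acts as $g$ on $p$, and as $h$ on every $\sigma_S$, is a unifier. It therefore induces a homomorphism $\hat g:P\to J$.

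Let $P^-$ be the subquery of the atoms that $\hat g$ maps into $I$. It contains the bodies of all the copies, and the remaining atoms of $P$ are the heads of the copies.

The existential variables of the copies are sent to fresh variables, so they do not occur in $P^-$. Within one copy they remain distinct, because $h$ distinguishes them. They are not identified with variables of another copy, because in cases (N2) and (N3) the blocks share no variable. Hence $P$ arises from $P^-$ by chase steps with $\sigma$, one for each block.

Now $Q$ subsumes $P$. It does not subsume $P^-$, since $P^-\to I$. So one of these steps is a leak, and its result is a subquery of $P$. Thus $P\in\mathcal J$.

*Step 2: choosing a minimal leak.*

Choose $P^*\in\mathcal J$ minimal in the homomorphism preorder, and a leak $I\langle\sigma,h\rangle J$ with $J\to P^*$. Apply Step 1 to this leak, obtaining $p$, $g$, $\mathcal T$, $P$ and $\hat g$. Since $P\to J\to P^*$, minimality gives $P^*\to P$, and therefore $J\to P$.

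Let $K=\mathit{core}(P)$, taken as a subquery of $P$. The composite

$$K\xrightarrow{\ \hat g\ }J\to P\to K$$

is an automorphism. Hence $\hat g$ is injective on the variables and on the atoms of $K$.

*Step 3: $K\to p\langle\mathcal T_0\rangle$ for some $\mathcal T_0\subseteq\mathcal T$ with $|\mathcal T_0|\le2^c$.*

*Case (N1).* The head variables are distinct, so no two variables of $p$ are identified. Thus $P$ is $p$ with a copy of $\mathit{body}(\sigma)$ attached to the atom of each block in $\mathcal T$. The non-frontier variables of each copy are private to it.

Suppose that $\sigma$ has at most $c$ body atoms. Since $\hat g$ maps all the attached bodies into $h(\mathit{body}(\sigma))$, at most $c$ atoms of $K$ lie in these bodies. For each such atom, keep one block whose copy contains it. Then $K$ is a subquery of $p\langle\mathcal T_0\rangle$.

Otherwise $\sigma$ has at most $c$ frontier variables. Define the *trace* of a block $\{\underline a\}\in\mathcal T$ as the set of positions at which $\underline a$ holds a variable of $K$. All these atoms $\underline a$ have the same image under $\hat g$. By injectivity, blocks with the same trace hold the same variables at the positions of that trace.

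Let $\mathcal T_0$ contain one representative of each trace. Fix the variables of $p$, and send the private variables of each copy to their counterparts in the copy of its representative. An atom of $K$ that lies in a copy uses only frontier variables from the trace. It is therefore sent to an atom of the representative's copy. Hence $K\to p\langle\mathcal T_0\rangle$.

*Cases (N2) and (N3).* Here $h$ is injective on the head variables, and the blocks share no variable. So no two variables of the copies are identified, and each variable of a block $S$ is identified with exactly one variable of $\sigma_S$. We name it after that variable.

Let $X_S$ be the frontier variable of $\sigma_S$, if there is one. All the $X_S$ have the same image under $\hat g$, so at most one of them occurs in $K$. Let $S_0$ be its block, or any block of $\mathcal T$ if none occurs. Let $\mu$ send the variables of every copy to their counterparts in $\sigma_{S_0}$, and fix all other variables. Then $\mu$ maps the atoms of the copies into $p\langle\{S_0\}\rangle$.

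Any other atom of $K$ comes from an atom $\underline b$ of $p$ outside the blocks of $\mathcal T$. As $g(\underline b)$ lies in $I$, no variable of $\underline b$ is identified with an existential variable. So every variable of $\underline b$ that occurs in a block $S\in\mathcal T$ has become $X_S$. Since the atom lies in $K$, this forces $S=S_0$. The atom thus occurs in $p\langle\{S_0\}\rangle$, and $\mu$ fixes it. The same argument applies to the distinguished tuple. Hence $\mu$ maps $K$ to $p\langle\{S_0\}\rangle$.

*Step 4: the contradiction.*

We have $K\to p\langle\mathcal T_0\rangle\to P\to K$, so $K$ is isomorphic to $\mathit{core}(p\langle\mathcal T_0\rangle)$. The query $J$ has at most two atoms outside $I$. By injectivity, $\hat g$ maps at most two atoms of $K$ outside $I$. Lemma 4.3 now gives a successor of $p$ that maps to $I$. Since $Q$ subsumes this successor, it subsumes $I$, contrary to the definition of a leak. ∎

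### 5.4 The Running Time

Computing cores is NP-hard in general. The cores we need can nevertheless be obtained from the oracle.

**Lemma 5.5.** *During a run of ProductRewrite, let $p\in Q$ and $|\mathcal T|\le2^c$. In time polynomial in $\|p\|+\|\sigma\|$, using the oracle, one can either compute $\mathit{core}(p\langle\mathcal T\rangle)$ or make a call of* match *on $p$ that returns* REFINED.

*Proof.* Put $P=p\langle\mathcal T\rangle$. Start with $d=P$, visit each atom once, and delete it if $P$ maps to what remains. This yields a core of $P$. It therefore suffices to test whether $P\to d$ for subqueries $d$ of $P$.

By the definition of an MGU, $P\to d$ holds iff there exist:

- for each $S\in\mathcal T$, a map $h_S$ that sends the body and the head of $\sigma$ into $\mathit{body}(d)$; and
- a homomorphism $g:p\to d$ that sends each atom of each $S$ to the $h_S$-image of the head atom with the same predicate.

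The second condition depends only on the values of $h_S$ on the head variables. One head atom contains all these variables, so there are at most $|\mathit{body}(d)|$ candidates for these values.

Whether a candidate extends to a map $h_S$ can be checked in polynomial time. If the body has at most $c$ atoms, we use exhaustive search. Otherwise we use the polynomial-time evaluation of CQs of bounded treewidth [Chekuri and Rajaraman 2000].

At most $|\mathit{body}(d)|^{2^c}$ combinations of candidates remain. For each of them, the condition on $g$ is either contradictory, or says that $g$ extends a certain partial map $\pi$. In the latter case we call match$(p,d,\pi)$. By Lemma 4.6, the call either decides whether $g$ exists or returns REFINED. ∎

**Theorem 5.6.** *Fix $c$. Let $q$ be a constant-free CQ, and let $\Sigma$ be a set of constant-free narrow TGDs of width at most $c$. If $M(q,\Sigma)$ exists, then it can be computed in time polynomial in $\|q\|+\|\Sigma\|+\|M(q,\Sigma)\|$, given an oracle that answers $q$ under $\Sigma$.*

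*Proof.* Run ProductRewrite with the narrow operator, and compute the cores by Lemma 5.5. By Lemma 5.4 and Theorem 4.8(1), the algorithm returns $M$ after at most $v(M)$ rounds, abandoned rounds included.

By Lemma 4.7, $Q$ always has at most $|M|$ members, each of size at most $\|M\|$. A round therefore computes polynomially many cores and unfoldings of polynomial size, and covers each unfolding in polynomial time. ∎

**Corollary 5.7.** *Let $\mathcal C$ be a class of pairs $(q,\Sigma)$ as in Theorem 5.6, for a fixed $c$, on which query answering takes polynomial time in combined complexity. Then $\mathcal C$ has an output-polynomial rewriting algorithm that uses no oracle. Moreover, given a pair from $\mathcal C$ and a number $s$ in unary, one can decide in polynomial time whether a UCQ rewriting of size at most $s$ exists.*

*Proof.* The inputs to the oracle have polynomial size, so it can be replaced by the query answering algorithm.

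For the second claim, run the algorithm for as long as it could need if $\|M\|\le s$. If it has not halted, then no such rewriting exists. If it has halted, then its output is $M$, and we compare $\|M\|$ with $s$. ∎

The corollary applies, for instance, to the following classes:

- Positive DL-Lite$_\mathcal{R}$ ontologies of bounded depth with CQs of bounded treewidth, and arbitrary positive DL-Lite$_\mathcal{R}$ ontologies with tree-shaped CQs that have boundedly many leaves. In both cases, query answering is in LOGCFL [Bienvenu et al. 2018].
- $\top$-free normal-form $\mathcal{ELH}$ ontologies with instance queries, for which query answering is in P [Baader et al. 2005].
- Datalog programs with boundedly many variables per rule and no repeated head variable, with CQs of bounded treewidth. Here the chase can be computed in polynomial time.

For positive DL-Lite$_\mathcal{R}$ ontologies and arbitrary CQs, query answering is in NP [Calvanese et al. 2007], so an NP oracle suffices.

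## 6. The Limits of Output-Sensitive Rewriting

We now consider the inclusion dependency

$$\sigma^*:\quad s(X,Y)\to\exists Z\,t(X,Y,Z),$$

which is not narrow. The chase applies it once to each $s$-fact. Acyclic CQs, that is, CQs with a join tree, can therefore be answered under $\sigma^*$ in polynomial time [Yannakakis 1981].

### 6.1 An Informal Description

Unfolding the pair $t(R,Y,N),t(Z,Y,N)$ identifies $Z$ with $R$, so the labels of $Z$ pass to $R$. We use propositional literals as labels. A set of unfoldings then selects a set of literals.

We build a query that maps to each of its partial unfoldings, as long as the selected literals leave a variable unassigned or falsify a clause. The only exceptions are unfoldings subsumed by the complete unfolding. A third member of the rewriting is then needed exactly when the formula is satisfiable.

### 6.2 The Construction

Let $\phi$ be a CNF formula over $x_1,\dots,x_n$, where $n\ge1$, and let $\mathit{Lit}$ be the set of its $2n$ possible literals. For a clause $C$, let $\bar C$ be the set of complements of its literals.

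The query $q_\phi$ has distinguished variables $R,A,B$. It uses a unary predicate $f_\ell$ for each $\ell\in\mathit{Lit}$. We adopt two conventions:

- The notation $\mathit{step}(\cdot,\cdot,\cdot,\cdot)$ abbreviates an atom of arity seven whose last three arguments are $R,A,B$.
- Giving a variable $V$ the *price* $P\subseteq\mathit{Lit}$ means adding the atom $e(R,V)$ and, for each $\ell\notin P$, the atoms $e(V^\ell,V)$ and $f_\ell(V^\ell)$, where $V^\ell$ is a new variable.

The query has three parts.

**Leaves.** For $1\le i\le n$, $\lambda\in\{x_i,\neg x_i\}$ and $\ell\in\mathit{Lit}$, there is a *leaf* variable $Y_{\lambda,\ell}$ with *hub* $U_i$, label set $\{\ell\}$ and price $\{\lambda,\ell\}$. One further leaf $Y_0$ has hub $U_0$, label set $\mathit{Lit}$ and price $\varnothing$. Each leaf $Y$ with hub $U$ contributes the atoms

$$t(R,Y,N_Y),\qquad t(Z_Y,Y,N_Y),\qquad \mathit{step}(A,U,Y,B),$$

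and $f_\ell(Z_Y)$ for each of its labels $\ell$.

**Path.** We add $\mathit{start}(V_0)$ and $\mathit{end}(V_n)$, and give $V_n$ the price $\varnothing$. For $1\le i\le n$ we add

$$\mathit{step}(V_{i-1},U_i,W_i,V_i),\qquad s(R,W_i).$$

**Loops.** We add $s(R,W_0)$, $\mathit{start}(A)$ and $\mathit{end}(B)$, and give $B$ the price $\varnothing$. For each clause $C$, we add a variable $G_C$ of price $\bar C$, with atoms $\mathit{start}(G_C)$ and $\mathit{end}(G_C)$. Finally, we add the *loop* $\mathit{step}(G,U_0,W_0,G)$ for $G=A$, for $G=B$, and for every $G=G_C$.

For a set $T$ of leaves, obtain $q[T]$ from $q_\phi$ as follows. For every $Y\in T$, replace its two $t$-atoms by $s(R,Y)$, and identify $Z_Y$ with $R$. Let $\Lambda(T)$ be the set of labels of the leaves in $T$. Thus $f_\ell(R)$ is in $q[T]$ iff $\ell\in\Lambda(T)$. We write $q_{\mathrm{all}}$ for $q[T]$ when $T$ contains every leaf.

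Both $q_\phi$ and $q_{\mathrm{all}}$ are acyclic. To build a join tree, arrange the $\mathit{step}$-atoms of the path in a line, and attach the $\mathit{step}$-atoms of the leaves of $U_i$ to the $i$-th one. Attach the $\mathit{step}$-atom of $Y_0$ to any of these, attach the loop at $A$ to it, and attach the other loops to that loop. Attach $t(R,Y,N_Y)$, where present, to the $\mathit{step}$-atom of $Y$, and $t(Z_Y,Y,N_Y)$ to $t(R,Y,N_Y)$. Attach each $e$-atom and $s$-atom to a $\mathit{step}$-atom containing its second argument. Finally, attach each unary atom to a non-unary atom containing its variable.

The first argument of an atom $e(\cdot,V')$ is either $R$ or one of the variables $V'^{\ell}$. This gives the following rule.

> **Price rule.** Let $V$ have price $P$. The assignment $R\mapsto R$, $V\mapsto V'$ extends to a map of the price atoms of $V$ into $q[T]$ iff $V'$ has a price $P'\subseteq P\cup\Lambda(T)$.

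### 6.3 Correctness of the Construction

**Lemma 6.1.** *The queries $q[T]$ form a rewriting of $q_\phi$ under $\{\sigma^*\}$. The minimal rewriting has exactly two members iff $\{q_\phi,q_{\mathrm{all}}\}$ subsumes every $q[T]$.*

*Proof.* Chasing the atoms $s(R,Y)$ for $Y\in T$ shows that $q[T]$ is sound.

Conversely, let $g$ map $q_\phi$ into the result of a chase sequence that starts from $p$. Suppose that one $t$-atom of a leaf $Y$ is sent outside $p$. Then $g(N_Y)$ is fresh and occurs in only one atom, so both $t$-atoms of $Y$ have the same image. Hence $g(Z_Y)=g(R)$, and $s(g(R),g(Y))$ is in $p$. If $T$ is the set of these leaves, then $q[T]\to p$.

So $M$ consists of the cores of those $q[T]$ that are minimal in the homomorphism preorder. If $q[T]\to q_\phi$, then $\Lambda(T)=\varnothing$, and so $T=\varnothing$. If $q[T]\to q_{\mathrm{all}}$, then $q[T]$ has no $t$-atom, and so $T$ contains every leaf. Thus $q_\phi$ and $q_{\mathrm{all}}$ are minimal and inequivalent, and the claim follows. ∎

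**Lemma 6.2.** *If $\phi$ is unsatisfiable, then $\{q_\phi,q_{\mathrm{all}}\}$ subsumes every $q[T]$.*

*Proof.* We may assume that $T\ne\varnothing$. Put $\Lambda=\Lambda(T)$. All maps below fix $R$, $A$, $B$, $W_0$, $U_0$ and the variables $G_C$. They are extended to the price atoms by the price rule.

To *park* a hub means to send it to $U_0$, and to send $Y,N_Y,Z_Y$ to $Y_0,N_{Y_0},Z_{Y_0}$ for each of its leaves $Y$. If $Y_0\notin T$, parking preserves all the atoms of these leaves.

*Case 1: $Y_0\in T$.* Then $\Lambda=\mathit{Lit}$, and we map $q_{\mathrm{all}}$ to $q[T]$. Send all hubs to $U_0$ and all leaves to $Y_0$. Send $V_0$ to $A$, and the other $V_i$ to $B$. Send $W_1$ to $Y_0$, and the other $W_i$ to $W_0$.

*Case 2: $Y_0\notin T$, and $\bar C\subseteq\Lambda$ for some clause $C$.* We map $q_\phi$ to $q[T]$. Park all hubs, send every $V_i$ to $G_C$, and send every $W_i$ to $W_0$. The price rule allows $V_n\mapsto G_C$.

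*Case 3: otherwise.* Since $\phi$ is unsatisfiable, $\Lambda$ contains no total assignment. So some variable has neither of its literals in $\Lambda$. Call such a variable *free*.

Choose $Y^*\in T$, and let $U_i$ be its hub. We choose a free variable $x_j$ and, for both $\lambda\in\{x_j,\neg x_j\}$, a literal $\hat\lambda$ over $x_i$:

- If $x_i$ is free, put $j=i$ and $\hat\lambda=\lambda$.
- Otherwise take any free $x_j$, and let $\hat\lambda$ be a literal over $x_i$ that lies in $\Lambda$.

In both cases, $\lambda\notin\Lambda$ and $\hat\lambda\in\{\lambda\}\cup\Lambda$.

We map $q_\phi$ to $q[T]$. Send $U_j$ to $U_i$, and park the other hubs. Send $V_0,\dots,V_{j-1}$ to $A$, and $V_j,\dots,V_n$ to $B$. Send $W_j$ to $Y^*$, and the other $W$-variables to $W_0$. This preserves the path, because $s(R,Y^*)$ is in $q[T]$.

It remains to map each leaf $Y=Y_{\lambda,\ell}$ of $U_j$:

- If $\ell\notin\Lambda$, send $Y$ to $Y'=Y_{\hat\lambda,\ell}$, and $Z_Y$ to $Z_{Y'}$.
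- If $\ell\in\Lambda$, send $Y$ to $Y'=Y_{\hat\lambda,\lambda}$, and $Z_Y$ to $R$.

In both cases, send $N_Y$ to $N_{Y'}$. The label of $Y'$ is not in $\Lambda$, so $Y'\notin T$ and its $t$-atoms are present. The hub of $Y'$ is $U_i$, the image of $Z_Y$ carries $f_\ell$, and the price of $Y'$ is contained in $\{\lambda,\ell\}\cup\Lambda$. So the map is a homomorphism. ∎

**Lemma 6.3.** *If $\phi$ is satisfiable, then some $q[T]$ is not subsumed by $\{q_\phi,q_{\mathrm{all}}\}$.*

*Proof.* Let $\alpha\subseteq\mathit{Lit}$ be a satisfying assignment, and let $\mu$ be its literal over $x_1$. Put $T=\{Y_{\mu,\ell}:\ell\in\alpha\}$. Then $\Lambda(T)=\alpha\ne\mathit{Lit}$, so $q_{\mathrm{all}}\not\to q[T]$.

Suppose that $g:q_\phi\to q[T]$. We first show that $g(U_j)=U_1$ for some $j\ge1$. Because of the atom $\mathit{start}(V_0)$, there are three possibilities.

- *$g(V_0)=V_0$.* Only one $\mathit{step}$-atom has first argument $V_0$, so $g(U_1)=U_1$.
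- *$g(V_0)=G_C$.* Only the loop has first argument $G_C$, so $g(V_n)=G_C$. The price rule gives $\bar C\subseteq\alpha$, which is impossible.
- *$g(V_0)=A$.* There is no atom $\mathit{end}(A)$, so the image of the path leaves $A$. For some $j$, its $j$-th $\mathit{step}$-atom is thus sent to the atom $\mathit{step}(A,U,Y,B)$ of a leaf $Y$. The image of $s(R,W_j)$ is $s(R,Y)$, so $Y\in T$. Hence $g(U_j)=U=U_1$.

Let $\lambda\in\alpha$ be the literal over $x_j$, and put $Y=Y_{\lambda,\lambda}$. The atom $\mathit{step}(A,U_j,Y,B)$ forces $g(Y)$ to be a leaf of $U_1$. By the price rule, the price of $g(Y)$ is contained in $\alpha$, so $g(Y)\in T$. Then $q[T]$ has no $t$-atom with second argument $g(Y)$, and $t(R,Y,N_Y)$ has no image. This is a contradiction. ∎

**Theorem 6.4.** *For acyclic CQs $q$ over predicates of arity at most seven, it is coNP-hard to decide whether $M=M(q,\{\sigma^*\})$ has exactly two members. Unless* P = NP, *no algorithm computes a UCQ rewriting for all such $q$, minimal or not, in time $F(|M|)\cdot N^{O(1)}$ for any function $F$, even with the oracle.*

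*Proof.* The query $q_\phi$ can be built in polynomial time. The first claim follows from Lemmas 6.1–6.3.

Suppose that an algorithm as in the second claim exists. Its oracle can be simulated in polynomial time. If $\phi$ is unsatisfiable, then $|M|=2$ and $\|M\|\le2\|q_\phi\|$, so the algorithm halts on $q_\phi$ within a fixed polynomial bound.

Run it for that long. If it has not halted, then $\phi$ is satisfiable. If it has halted, then by the three lemmas $\phi$ is unsatisfiable iff $\{q_\phi,q_{\mathrm{all}}\}$ subsumes every member of the output. This can be checked in polynomial time, since both queries are acyclic. ∎

**Corollary 6.5 (Dichotomy).** *Assume* P ≠ NP, *and fix $f,e\ge0$ with $f+e\ge1$. Consider constant-free CQs under sets of inclusion dependencies that each have $f$ frontier variables and $e$ existential variables. An output-polynomial rewriting algorithm with the oracle exists iff $e=0$ or $f\le1$.*

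*Proof.* If $e=0$ or $f\le1$, the dependencies are narrow of width 1, and Theorem 5.6 applies.

Otherwise, use the dependency $s(X_1,\dots,X_f)\to\exists Z_1\dots Z_e\,t(X_1,\dots,X_f,Z_1,\dots,Z_e)$. In the construction, write the second argument of every $s$-atom and $t$-atom $f-1$ times, and replace each $N_Y$ by $e$ distinct variables. The proofs of Lemmas 6.1–6.3 and of Theorem 6.4 apply unchanged. ∎

**Remark 6.6.** Theorem 5.6 needs the assumption that databases may use every predicate, as one expects from Horn abduction [Eiter and Makino 2007]. Given $\phi$, take the one-variable rules

- $f_\ell(X)\to d_i(X)$, for each literal $\ell$ over $x_i$;
- $d_1(X),\dots,d_n(X)\to g(X)$;
- $\bigwedge_{\ell\in\bar C}f_\ell(X)\to g(X)$, for each clause $C$.

Over databases that use only the predicates $f_\ell$, the bodies of the last group form a rewriting of $g(X)$ iff $\phi$ is unsatisfiable. The timing argument of Theorem 6.4 then excludes an output-polynomial algorithm for restricted schemas, unless P = NP. In particular, if an ontology is made narrow by introducing auxiliary predicates, our bounds refer to the minimal rewriting over the enlarged schema.

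## 7. Conclusions

We have studied UCQ rewriting with the size of the minimal rewriting as the measure of cost, for constant-free inputs and unrestricted databases. With an oracle for query answering, linearly many explored queries suffice for all TGDs. For narrow TGDs of bounded width, the whole computation is polynomial. Unless P = NP, this fails for a single inclusion dependency with two frontier variables and one existential variable, even when query answering is tractable.

Several questions remain. Our bounds concern total time: a stored query may still be refined, so the algorithm does not output final queries with polynomial delay. We have not classified heads with repeated variables, or heads with several atoms beyond (N3). Finally, the algorithm has not been implemented, and experiments are needed to see when the smaller search outweighs the cost of the soundness tests.
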